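\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\e}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Pontryagin maximum principle for fractional differential equations with state-dependent delay and transversal breaking points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control of Caputo systems of order $\alpha\in(0,1)$ with smooth data and a positive delay that depends on the state. We consider transversal pairs: the control is piecewise smooth, the delayed argument crosses the finitely many breaking points from below, with positive speed and not at switching times, and for $\alpha\le1/2$ finitely many explicit coefficients are nonzero. For such pairs we prove uniqueness of the state, a formula for the derivative of the cost and, if the pair is optimal, a Pontryagin maximum principle. The adjoint equation can contain point masses at breaking points, which formal linearization does not produce. A breaking point of generation $i$ can carry a mass only if $\alpha<1/\big(4\cos^2\frac{\pi}{i+3}\big)$, and examples show that each of these thresholds is sharp. In particular, the formal maximum principle holds for all transversal optimal pairs if and only if $\alpha\ge1/2$.
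\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}

The Pontryagin maximum principle describes an optimal control by means of an adjoint function. When the data are smooth and the state is unconstrained, the equation for this function is normally found by linearizing the dynamics and transposing the result. This rule has been justified for ordinary and fractional equations, for equations with prescribed delays, and for first order equations with state-dependent delay. We show that it can give a false optimality condition when a fractional derivative and a state-dependent delay occur together, and we find the correct condition.

Consider the system
\begin{equation}\label{state}
\begin{cases}
{}^CD^\alpha_t y(t)=f\big(t,y(t),y(t-h(t,y(t))),u(t)\big), & \text{a.e. } t\in[0,T],\\
y(t)=\eta(t), & -h_1\le t\le 0,
\end{cases}
\end{equation}
with $0<\alpha<1$, and the payoff functional
\begin{equation}\label{cost}
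J(y,u)=\int_0^T g\big(t,y(t),y(t-h(t,y(t))),u(t)\big)\,dt .
\end{equation}
The theory of state-dependent delays relies on Lipschitz continuity of solutions \cite{HKWW}. Solutions of \eqref{state} do not have this property. They typically behave like $(t-t_0)^\alpha$ after the initial time and after each switch of the control. When the delayed argument $z(t)=t-h(t,y(t))$ passes such a point $t_0$, the equation is only H\"older continuous in its unknown, and a new singular point, called a breaking point, is created. A model for the passage is
\[
\zeta(\sigma)=a\sigma+c\,I^\alpha[\zeta^\alpha](\sigma),\qquad a>0,
\]
where $\zeta=z-t_0$ and $\sigma$ is the time since the passage. If $\alpha<1/2$ and $c>0$, then $\zeta$ is of order $\sigma^{\alpha/(1-\alpha)}$. Thus the delayed argument arrives with finite speed and leaves with infinite speed. The coefficient of the linearized equation is then of order $\sigma^{-\alpha}$, which just fails to belong to $L^{1/\alpha}$.

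Our results concern smooth data, a delay bounded away from zero, and \emph{transversal} pairs (Definition \ref{trans}). For these pairs the control is piecewise smooth and the breaking points are crossed from below in a nondegenerate way.
\begin{itemize}
\item The state is unique, and its singularities depend smoothly on parameters (Theorem \ref{structure}).
\item The cost is differentiable, and a transversal optimal pair satisfies a maximum principle. Its adjoint equation contains point masses at the breaking points that $z$ leaves with infinite speed. The masses are fixed by an explicit jump condition, and the adjoint system is uniquely solvable (Theorems \ref{adjoint} and \ref{pmp}).
\item Masses of generation $i=1,2,3,\dots$ can occur exactly when $\alpha$ is less than
\begin{equation}\label{thresholds}
\alpha_i=\frac1{4\cos^2\frac{\pi}{i+3}},\qquad \alpha_1=\frac12,\quad\alpha_2=\frac{3-\sqrt5}2,\quad\alpha_3=\frac13,\quad\alpha_i\downarrow\frac14 .
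\end{equation}
For every $\alpha<1/2$ there is a globally optimal pair that violates the maximum principle without masses (Corollary \ref{generations} and Theorem \ref{sharp}).
\end{itemize}
The control set is an arbitrary separable metric space, and $z$ need not be monotone. We do not treat merely measurable optimal controls or crossings from above, and we do not claim that optimal pairs are always transversal.

Gasimov, Asadzade and Mahmudov \cite{GAM} studied \eqref{state}--\eqref{cost} with a constant delay, building on the work of Lin and Yong \cite{LY}. Both papers use spike variations and a singular Gronwall inequality, which needs a Lipschitz coefficient in $L^p$ with $p>1/\alpha$. The model above lies outside this range. For $\alpha=1$, Jiang et al.\ \cite{JMWZZ} proved a Pontryagin principle with state-dependent delay. Their trajectories are Lipschitz, their delayed argument is strictly increasing, and the state dependence enters the adjoint equation through the linearization. Contraction arguments for fractional systems with state-dependent delay, such as the one in \cite{AF}, use the Lipschitz constant of the history and therefore apply while $z\le0$. Beyond that stage uniqueness can fail for \eqref{state} (Remark \ref{nonunique}). We know of no earlier maximum principle for this system.

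Other maximum principles for fractional and Volterra systems, with no delay or a prescribed one, are found in \cite{BB,GM,Ha,Mo}. Breaking points are familiar from the numerical analysis of delay equations \cite{GH}. Our jump condition resembles those for hybrid systems \cite{SR}, although the right-hand side of \eqref{state} is continuous where the masses sit. In the proofs we adapt the concavity argument for Volterra equations with power nonlinearities \cite{BO}, the $L^1$ estimates for accretive Volterra equations \cite{Gr}, and Angenent's parameter trick \cite{An}.

\section{Preliminaries}

Throughout, smooth means $C^\infty$. We put $C_\alpha=\alpha/\Gamma(1-\alpha)$, and $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$, $k(t)=0$ for $t\le0$. For any real $r$, the symbol $t_+^r$ means $t^r$ for $t>0$ and $0$ otherwise.

\begin{definition}[\cite{SKM}]
The left and right fractional integrals of an integrable function or finite measure $\nu$ on an interval are
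\[
I^\alpha\nu(t)=\int k(t-s)\,\nu(ds),\qquad I^\alpha_-\nu(t)=\int k(s-t)\,\nu(ds).
\]
The Riemann--Liouville derivative $D^\alpha=\frac d{dt}I^{1-\alpha}$ is the inverse of $I^\alpha$, and ${}^CD^\alpha_ty=D^\alpha(y-y(0))$.
\end{definition}

For $r>-1$ we have $I^\alpha\sigma^r=N_r\sigma^{r+\alpha}$, where $N_r=\Gamma(r+1)/\Gamma(r+1+\alpha)$. The case $r=-\alpha$ and Fubini's theorem give
\begin{equation}\label{hardy}
\int_b^T(t-a)^{-\alpha}|I^\alpha_-\nu(t)|\,dt\le\Gamma(1-\alpha)\,|\nu|((b,T]),\qquad a\le b .
\end{equation}
We use the following classical facts \cite[\S\S3, 13]{SKM}. The operator $I^\alpha$ maps $L^\infty$ into $C^\alpha$. It maps $C^\gamma$ functions that vanish at $0$ into $C^{\alpha+\gamma}$ if $\alpha+\gamma<1$. A function $\xi$ that is H\"older of order greater than $\alpha$, extended by zero to $t<0$, satisfies $\xi=I^\alpha D^\alpha\xi$ with
\begin{equation}\label{marchaud}
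D^\alpha\xi(t)=C_\alpha\int_{-\infty}^t\frac{\xi(t)-\xi(r)}{(t-r)^{1+\alpha}}\,dr .
\end{equation}

\begin{lemma}\label{kato}
The following statements hold on a bounded interval $[0,b]$, as do their time-reversed versions for $I^\alpha_-$.

(a) Let $\xi=I^\alpha\nu$ for a finite vector measure $\nu$, and let the vector function $e$ be H\"older of order greater than $\alpha$. Then
\[
e\cdot\xi=I^\alpha[e\cdot\nu+\mathcal C],\qquad \mathcal C(t)=C_\alpha\int_0^t\frac{(e(t)-e(r))\cdot\xi(r)}{(t-r)^{1+\alpha}}\,dr .
\]

(b) Let $V\ge0$ be measurable, let $\phi$ be a finite signed measure, and let $\xi=I^\alpha[\phi-V\xi]$ with $V\xi\in L^1$. Then $\int V\xi^\pm\le\|\phi^\pm\|$. In particular, $\int V|\xi|\le\|\phi\|$.
\end{lemma}

\begin{proof}
For smooth compactly supported $\nu$, (a) follows from \eqref{marchaud}. The general case follows by weak$^*$ approximation, since $I^\alpha$ is compact from measures to $L^1$ and $\xi\mapsto\mathcal C$ is bounded on $L^1$.

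For $M>0$, the kernel $k_M(t)=t^{\alpha-1}E_{\alpha,\alpha}(-Mt^\alpha)$ is nonnegative and has integral $1/M$ over $(0,\infty)$ \cite{GKMR}. The equation in (b) is equivalent to $\xi=k_M*[\phi+(M-V)\xi]$. Hence
\[
M\int\xi^\pm\le\|\phi^\pm\|+\int(M-V)^+\xi^\pm+\int(V-M)^+|\xi| .
\]
Thus $\int\min(V,M)\xi^\pm\le\|\phi^\pm\|+\int(V-M)^+|\xi|$, and we let $M\to\infty$.
\end{proof}

\begin{definition}
Let $a(\sigma,\e)$ be a smooth function with values in a Banach space, defined for small $\sigma>0$ and small $|\e|$. It is \emph{tame} if all derivatives $(\sigma\partial_\sigma)^i\partial_\e^la$, $i,l\ge0$, are bounded. It is \emph{negligible} if $\sigma^{-\gamma}a$ is tame for some $\gamma>0$. We write $a\in\A$ if $a$ is the sum of a smooth function $a(0,\e)$ and a negligible function. If $a$ also depends on a Banach space variable, the derivatives in that variable are included in these requirements.
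\end{definition}

The class $\A$ contains $\sigma^r$ for $r\ge0$. It is closed under products and composition with smooth functions. It is also closed under the substitution $\sigma\mapsto\sigma^\kappa Z$, where $\kappa>0$, $Z\in\A$ and $Z(0,0)>0$. For $r>-1$, the operator $I^\gamma$ maps $\sigma^r\A$ into $\sigma^{r+\gamma}\A$. For $a\in\A$,
\[
\partial_\sigma(\sigma^ra)=\sigma^{r-1}\big(r\,a(0,\e)+\text{negligible}\big).
\]
In particular, $a$ is absolutely continuous up to $\sigma=0$ and $D^\alpha a=O(\sigma^{-\alpha})$.

\begin{lemma}\label{fixed}
Let $\mathcal T(X,\delta,\e)$ be a tame map into a Banach space, defined for $X$ in a ball about $0$ in that space, with $\delta$ in the role of $\sigma$. Suppose that $\sup\|\partial_X\mathcal T\|<1$ and that $\mathcal T(0,\delta,\e)$ is negligible. Then for small $\delta$ there is a unique fixed point $X(\delta,\e)$, and it is negligible.
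\end{lemma}

\begin{proof}
The contraction principle and the implicit function theorem give a smooth fixed point. Repeated differentiation of $X=\mathcal T(X,\delta,\e)$ in $\log\delta$ and $\e$ shows that it is tame. So $\big(1-\int_0^1\partial_X\mathcal T(rX,\delta,\e)\,dr\big)^{-1}$ is tame, and this operator maps $\mathcal T(0,\delta,\e)$ to $X$.
\end{proof}

Let $E$ be the space of bounded continuous functions of $s\in(0,1]$. The operator $K_rp=s^{-r-\alpha}I^\alpha[s^rp]$ is positive on $E$, and $\|K_r\|=K_r1=N_r$.

\begin{lemma}\label{resolvent}
Fix $\kappa\ge1$ and $\lambda>0$. For $\omega>0$ and $\phi\in E$, the equation
\[
\omega s^{\kappa-1}X+\lambda K_{1-\alpha}X=K_{1-\alpha}\phi
\]
has a unique solution $X=R_\omega\phi\in E$. Moreover $\|R_\omega\|\le1/\lambda$, and each derivative $(\omega\partial_\omega)^iR_\omega$ is bounded uniformly in $\omega$.
\end{lemma}

\begin{proof}
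With $\xi=\omega s^\kappa X$ and $V=\lambda\omega^{-1}s^{1-\alpha-\kappa}$, the equation reads $\xi=I^\alpha[s^{1-\alpha}\phi-V\xi]$. By Lemma \ref{kato}(b), solutions are unique and depend monotonically on $\phi$. The function $X=1$ corresponds to $\phi=\lambda+\omega s^{\kappa-1}/N_{\kappa-\alpha}\ge\lambda$. Hence $\|X\|\le\|\phi\|/\lambda$ for every solution. Existence is classical if $\phi$ vanishes near $0$. It follows for $\phi\ge0$ by monotone convergence, and then for all $\phi$ by linearity. Finally, substitution gives
\[
R_{\omega'}-R_\omega=(\omega/\omega'-1)R_\omega(1-\lambda R_{\omega'}).
\]
Thus $\omega\partial_\omega R_\omega=-R_\omega(1-\lambda R_\omega)$, which yields the bounds on the derivatives.
\end{proof}

\section{Main results}

Let $U$ be a separable metric space. We denote the delayed state variable by $w$ and make the following hypotheses.

(H1): The maps $f:[0,T]\times\R^n\times\R^n\times U\to\R^n$ and $g:[0,T]\times\R^n\times\R^n\times U\to\R$ are continuous, and smooth in $(t,y,w)$ for each $u$. Moreover $|f|\le L(1+|y|+|w|)$, and $g$ is bounded when $(y,w)$ ranges over a bounded set.

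(H2): The delay $h:[0,T]\times\R^n\to[h_0,h_1]$, where $h_0>0$, and the history $\eta:[-h_1,0]\to\R^n$ are smooth.

Put $\theta(t,y)=t-h(t,y)$ and $z(t)=\theta(t,y(t))$. A pair $(y,u)$ is \emph{admissible} if $u$ is measurable, $y$ is continuous, $y=\eta$ on $[-h_1,0]$, and
\begin{equation}\label{integral}
y=\eta(0)+I^\alpha F\ \text{ on }[0,T],\qquad F(t)=f\big(t,y(t),y(z(t)),u(t)\big).
\end{equation}
By Schauder's theorem and the singular Gronwall inequality, every control has at least one state. All states are uniformly bounded and uniformly $\alpha$-H\"older. Symbols such as $f_w(t)$ and $\theta_y(t)$ denote derivatives evaluated along the pair under consideration.

\subsection{The state equation at breaking points}

A control $u$ is \emph{piecewise smooth} with switching set $S$ if $S\subset[0,T)$ is finite, $0\in S$, and the functions $f(t,y,w,u(t))$ and $g(t,y,w,u(t))$ are smooth, up to the endpoints, on each component of $(0,T)\setminus S$. Every piecewise constant control qualifies.

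\begin{definition}\label{trans}
An admissible pair with a piecewise smooth control is \emph{transversal} if there is a finite set of \emph{breaking points} $B=\{0=t_0<t_1<\cdots\}$, with $S\subset B\subset[0,T)$, for which (T1)--(T3) hold. We write $\I=\{j:t_j\notin S\}$.

(T1): $\{t\in[0,T]:z(t)\in B\}=B\setminus S$. For $j\in\I$, the point $t_{j'}=z(t_j)$ is called the \emph{parent} of $t_j$. Points of $S$ have generation $0$, and the generation of any other breaking point exceeds that of its parent by one.

(T2): For $j\in\I$, the left derivative $a_j$ of $z$ at $t_j$ exists and is positive.

(T3): For $j\in\I$, the number $c_j=\theta_y(t_j)\cdot f_w(t_j)v_{j'}$ is nonzero whenever $\alpha+\beta_{j'}\le1$.

Here $v_j=\lim_{\sigma\downarrow0}\sigma^{-\beta_j}(y(t_j+\sigma)-y(t_j))$, and the exponents are defined in chronological order by
\begin{equation}\label{exponents}
\beta_j=\begin{cases}\alpha,& t_j\in S,\\ \alpha/(1-\beta_{j'}),& j\in\I,\ \alpha+\beta_{j'}<1,\ c_j>0,\\ 1,&\text{otherwise.}\end{cases}
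\end{equation}
In the second case $\beta_j<1$, and we call $t_j$ \emph{accelerating}.
\end{definition}

The existence of $v_j$ is not an extra assumption. It follows from the conditions at $t_0,\dots,t_j$ by Theorem \ref{structure} on a shorter interval. For $\alpha>1/2$, condition (T3) is empty. For $\alpha\le1/2$, it requires in particular that $h_y\ne0$ at points of the first generation.

We begin with the local problem that arises at $t_j$, $j\in\I$:
\begin{equation}\label{local}
x=\sigma m(\sigma,\e)+I^\alpha P,\qquad P=G(\sigma,x,W(\zeta,\e),\e),\qquad\zeta=\Theta(\sigma,x,\e).
\end{equation}
Here $m\in\A$, and $G,\Theta$ are smooth with $G(0,0,0,\e)=0$ and $\Theta(0,0,\e)=0$. The function $W$ is smooth for $\zeta\le0$ and vanishes at $\zeta=0$. For $\zeta>0$ it equals $\zeta^\beta v(\zeta,\e)$, where $v\in\A$ and $0<\beta\le1$. Evaluating derivatives at the origin, define the following functions of $\e$:
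\[
\ell=\Theta_x,\qquad a=\Theta_\sigma+\ell\cdot m(0,\e),\qquad d=G_wv(0,\e),\qquad c=\ell\cdot d .
\]
Assume that $a>0$, and that $c\ne0$ if $\alpha+\beta\le1$. We define $\kappa$ by the table below and put $N=N_{\kappa\beta}$. We let $Z_0(\e)$ be the unique positive root of the equation in the last column. This root is simple, and hence smooth in $\e$.
\[
\begin{array}{l|c|l}
 &\kappa&\text{equation for }Z_0\\ \hline
\alpha+\beta>1&1&Z=a\\
\alpha+\beta=1&1&Z=a+cNZ^\beta\\
\alpha+\beta<1,\ c>0&\alpha/(1-\beta)&Z=cNZ^\beta\\
\alpha+\beta<1,\ c<0&(1-\alpha)/\beta&0=a+cNZ^\beta
\end{array}
\]
We speak of \emph{case A} if $\alpha+\beta>1$ or $c>0$, and of \emph{case B} otherwise.

\begin{lemma}\label{passage}
For small $|\e|$, problem \eqref{local} has exactly one continuous solution on an interval $[0,\delta_0]$ independent of $\e$. It satisfies
\[
\zeta=\sigma^\kappa(Z_0+\text{negligible}),\qquad P\in\sigma^{\kappa\beta}\A,\qquad x\in\sigma^{\min(\kappa,1)}\A .
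\]
\end{lemma}

\begin{proof}
We first prove uniqueness near $\sigma=0$, for fixed $\e$. This suffices, because the solution constructed in Step 3 has $\zeta>0$ for $\sigma>0$, and there the equation is locally Lipschitz. For $\beta=1$ it is Lipschitz also at $\zeta=0$, so in Steps 1 and 2 we assume $\beta<1$. The symbol $\Delta$ denotes the difference of two solutions.

\textbf{Step 1.} \textbf{\textit{Uniqueness in case A.}} Take any solution and put $\Omega=I^\alpha\zeta_+^\beta$. As $\sigma\to0$,
\[
P=\zeta_+^\beta(d+o(1))+O(\sigma+|x|).
\]
Comparison of kernels gives $I^\alpha\Omega\le C\sigma^\alpha\Omega$. Iterating $|x|\le C(\sigma+\Omega)+CI^\alpha|x|$, we therefore get $|x|\le C(\sigma+\Omega)$, and then
\begin{equation}\label{scalar}
\zeta=(a+o(1))\sigma+(c+o(1))\Omega .
\end{equation}
The function $\bar\zeta(\sigma)=\sup_{[0,\sigma]}\zeta_+$ satisfies $\bar\zeta\le C\sigma+C\sigma^\alpha\bar\zeta^\beta$. Hence $\zeta$ and $x$ are $O(\sigma^\kappa)$.

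We claim that $\underline Z:=\liminf_{\sigma\to0}\sigma^{-\kappa}\zeta\ge Z_0$. If $\alpha+\beta>1$, then $\Omega=o(\sigma)$ and the claim follows from \eqref{scalar}. Otherwise $c>0$, so $\zeta\ge a\sigma/2$ near $0$. If $\alpha+\beta=1$, then \eqref{scalar} gives $\underline Z\ge a+cN\underline Z^\beta$, whence $\underline Z\ge Z_0$. If $\alpha+\beta<1$, fix $c'\in(0,c)$. On a small interval $\zeta\ge c'I^\alpha\zeta^\beta$. By induction $\zeta\ge b_l\sigma^{r_l}$ on that interval, where
\[
r_0=1,\quad b_0=a/2,\qquad r_{l+1}=\beta r_l+\alpha,\quad b_{l+1}=c'N_{\beta r_l}b_l^\beta .
\]
Here $r_l\to\kappa$ and $b_l\to(c'N)^{1/(1-\beta)}$. Letting $c'\uparrow c$ proves the claim.

For two solutions it follows that $\Delta\zeta=(\ell+o(1))\cdot\Delta x$ and
\[
\Delta P=b(\sigma)(d+o(1))\Delta\zeta+O(|\Delta x|),\qquad 0\le b\le(\beta Z_0^{\beta-1}+o(1))\sigma^{\kappa(\beta-1)} .
\]
Use the norm $\sup_{(0,\delta]}\sigma^{-\kappa}|\cdot|$, and note that $cNZ_0^{\beta-1}\le1$ when $\alpha+\beta\le1$. Applying $I^\alpha$ gives $\|\Delta x\|\le C\|\Delta\zeta\|$ and $\|\Delta\zeta\|\le(\beta+o(1))\|\Delta\zeta\|$ as $\delta\to0$. So $\Delta x=0$.

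\textbf{Step 2.} \textbf{\textit{Uniqueness in case B.}} Any solution $x$ lies in $C^\alpha$. Hence $P\in C^{\alpha\beta}$, and so $x\in C^{\alpha+\alpha\beta}$. For two solutions, the mean value formula gives $\Delta\zeta=e\cdot\Delta x$ with $e\in C^{\alpha+\alpha\beta}$ and $e(0)=\ell$. It also gives
\[
\Delta P=b(\sigma)\tilde d(\sigma)\Delta\zeta+O(|\Delta x|),\qquad\tilde d=d+o(1),
\]
where $b=\Delta(\zeta_+^\beta)/\Delta\zeta\ge0$, with $b=0$ where $\Delta\zeta=0$. Put $V=-b\,e\cdot\tilde d$. Since $c<0$, we have $V\ge|c|b/2$ near $0$. Lemma \ref{kato}(a) gives $\Delta\zeta=I^\alpha[\phi-V\Delta\zeta]$ with $\|\phi\|_1\le C\|\Delta x\|_1$, the norms being those of $L^1(0,\delta)$. By Lemma \ref{kato}(b),
\[
\|\Delta P\|_1\le C\|V\Delta\zeta\|_1+C\|\Delta x\|_1\le C\|\Delta x\|_1\le C\delta^\alpha\|\Delta P\|_1 .
\]
Hence $\Delta P=0$ for small $\delta$.

\textbf{Step 3.} \textbf{\textit{Existence and regularity.}} Put $\sigma=\delta s$ with $0<s\le1$, and $K=K_{\kappa\beta}$. We seek $P=\sigma^{\kappa\beta}p(s)$ and $\zeta=\sigma^\kappa Z(s)$, where $p\in E^n$ and $Z\in E$ is close to $Z_0$. In this step the words tame and negligible refer to functions of $(p,Z,\delta,\e)$ with values in $E$ or $E^n$. Let $x[p]=\sigma m+\sigma^{\kappa\beta+\alpha}Kp$. We have $\kappa\beta\le1$, with equality only for $\beta=1$. Taylor's formula therefore gives
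\[
\tilde p:=\sigma^{-\kappa\beta}G\big(\sigma,x[p],W(\sigma^\kappa Z,\e),\e\big)=dZ^\beta+d'+\text{negligible},
\]
where $d'=G_\sigma+G_xm(0,\e)$ if $\beta=1$, and $d'=0$ otherwise. In case A put
\[
\tilde Z:=\sigma^{-\kappa}\Theta(\sigma,x[\tilde p],\e)=1_{\{\alpha+\beta\ge1\}}\,a+1_{\{\alpha+\beta\le1\}}\,cK(Z^\beta)+\text{negligible}.
\]
At $Z=Z_0$ the principal part equals $Z_0$, and its derivative in $Z$ has norm at most $\beta$ if $\alpha+\beta\le1$ and vanishes otherwise.

In case B we have $\kappa\beta=1-\alpha$. Let $X=(\sigma,x[\tilde p])$, extended by zero to $\sigma<0$. Then $D^\alpha X=\sigma^{1-\alpha}\mathbf p$ with $\mathbf p=(1/N,\ m(0,\e)/N+\tilde p)+\text{negligible}$. Consequently
\begin{equation}\label{increment}
|X(\sigma)-X(r)|\le C\|\mathbf p\|\,\sigma^{1-\alpha}\min(\sigma-r,\sigma)^\alpha,\qquad r<\sigma .
\end{equation}
Let $Q$ be the smooth coefficient of the quadratic remainder in Taylor's formula for $\Theta$. By \eqref{marchaud},
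\[
D^\alpha\Theta(X)=\Theta'(X)D^\alpha X-C_\alpha\int_{-\infty}^\sigma\frac{Q(X(\sigma),X(r))[X(\sigma)-X(r)]^2}{(\sigma-r)^{1+\alpha}}\,dr .
\]
This holds first for smooth $D^\alpha X$ vanishing near $0$, and then in general by uniform approximation of $D^\alpha X$. By \eqref{increment}, the integral is $\sigma^{2-\alpha}$ times a trilinear expression in $(Q(X(\sigma),X(r)),\mathbf p,\mathbf p)$. In the variables $\sigma/\delta$ and $r/\delta$ this trilinear map is independent of $\delta$ and bounded in the supremum norms. Hence
\[
\Lambda:=\sigma^{\alpha-1}D^\alpha\Theta(X)=a/N+cZ^\beta+\text{negligible}.
\]
The equation $\zeta=\Theta(X)$ says that $\sigma^{\kappa-1}Z=K\Lambda$. Let $\lambda>0$ be the value of $-\beta cZ_0^{\beta-1}$ at $\e=0$, and let $\omega=\delta^{\kappa-1}$. By Lemma \ref{resolvent}, the equation is equivalent to $Z=\tilde Z$, where
\[
\tilde Z:=Z_0+R_\omega\big[\Lambda+\lambda(Z-Z_0)-\sigma^{\kappa-1}Z_0/N_{\kappa-\alpha}\big].
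\]
The operator $R_\omega$ is tame. At $Z=Z_0$ the bracket is negligible, by the equation for $Z_0$. Its derivative in $Z$ is as small as we wish when $Z-Z_0$, $\e$ and $\delta$ are small.

In both cases, $(p,Z)\mapsto(\tilde p,\tilde Z)$ is a tame map that moves the point $(dZ_0^\beta+d',Z_0)$ by a negligible amount. Near this point its derivative in $p$ is negligible, $\partial_Z\tilde p$ is bounded, and $\sup\|\partial_Z\tilde Z\|<1$. It is therefore a contraction for the norm $\varrho\|p\|+\|Z\|$, if first $\varrho$ and then $\delta$ are taken small. Lemma \ref{fixed} gives a fixed point, and hence a solution on $[0,\delta]$. By uniqueness, the solutions for different $\delta$ agree. Evaluation at $s=1$, where $\sigma=\delta$, gives the stated expansions.
\end{proof}

A \emph{deformation} of a transversal pair is a family $f^\e(t,y,w)$, $g^\e(t,y,w)$ that equals $f(t,y,w,u(t))$, $g(t,y,w,u(t))$ at $\e=0$ and is smooth in $(t,y,w,\e)$, up to the endpoints, on each component of $(0,T)\setminus S$. If $t_j$ is the last breaking point, we put $t_{j+1}=T$.

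\begin{theorem}\label{structure}
Let (H1) and (H2) hold, and consider a deformation of a transversal pair. For small $|\e|$, equation \eqref{integral} with right-hand side $f^\e$ has exactly one continuous solution $y_\e$. Put $z_\e=\theta(\cdot,y_\e)$ and $w_\e=y_\e\circ z_\e$. There are smooth functions $t_j(\e)$ with $t_j(0)=t_j$, constant for $j\notin\I$, such that:

(i) $z_\e(t_j(\e))=t_{j'}(\e)$ for $j\in\I$;

(ii) $y_\e(t)$ and $w_\e(t)$ are smooth in $(t,\e)$ for $t_j(\e)<t\le t_{j+1}(\e)$;

(iii) $y_\e(t_j(\e)+\sigma)-y_\e(t_j(\e))\in\sigma^{\beta_j}\A$ and $w_\e(t_j(\e)+\sigma)\in\A$.
\end{theorem}

\begin{proof}
Write $F_\e(t)=f^\e(t,y_\e(t),w_\e(t))$. Suppose that the assertions hold up to the time $t_j(\e)$. We extend them to $t_{j+1}(\e)$.

\textbf{Step 1.} \textbf{\textit{Leaving a breaking point.}} Put
\[
x(\sigma)=y_\e(t_j(\e)+\sigma)-y_\e(t_j(\e)),\qquad P(\sigma)=F_\e(t_j(\e)+\sigma)-F_\e(t_j(\e)-),
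\]
with $F_\e(0-)=0$. We claim that the equation takes the form
\begin{equation}\label{memory}
x=\sigma m+I^\alpha P,\qquad m\in\A,
\end{equation}
where $m=0$ for $j=0$ and $m(0,\e)=\dot y_\e(t_j(\e)-)$ for $j\ge1$. For $j\ge1$, extend $F_\e$ smoothly from the left across $t_j(\e)$, call the extension $\tilde F$, and put $\tilde y=\eta(0)+I^\alpha\tilde F$. Then $\tilde y$ is smooth in $(t,\e)$ near $(t_j,0)$. Indeed, near an earlier breaking point $t_l(\e)$ we integrate in the variable $s-t_l(\e)$, and in this variable all $\e$-derivatives of $F_\e$ are bounded, by (ii) and (iii). Now
\[
x-I^\alpha P=\tilde y(t_j(\e)+\sigma)-\tilde y(t_j(\e))-I^\alpha\big[\tilde F(t_j(\e)+\cdot)-\tilde F(t_j(\e))\big],
\]
and the last term is $\sigma^{1+\alpha}$ times a smooth function. This proves \eqref{memory}.

If $t_j\in S$, then $z(t_j)\notin B$, so $P=G(\sigma,x,\e)$ with $G$ smooth. Lemma \ref{fixed}, applied to $p\mapsto G(\sigma,\sigma m+\sigma^\alpha K_0p,\e)$ near $G(0,0,\e)$, gives $P\in\A$ and $x\in\sigma^\alpha\A$. If $j\in\I$, we have problem \eqref{local} with $\zeta=z_\e-t_{j'}(\e)$ and $\beta=\beta_{j'}$. At $\e=0$ its coefficients are $a=a_j$ and $c=c_j$, so Lemma \ref{passage} applies. In both cases we obtain (iii), and $z_\e$ avoids the breaking points for $0<\sigma\le\delta_0$.

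\textbf{Step 2.} \textbf{\textit{Reaching the next breaking point.}} On $(t_j,t_{j+1})$ the function $z$ stays in one component of $[-h_1,T]\setminus B$. If $z(t_{j+1})\in B$, then by (T2) it is the right endpoint of this component. In that case we replace the past state by a smooth extension of it across this endpoint. We also extend $f^\e$ smoothly beyond $t_{j+1}$. Advancing in steps shorter than $h_0$, we obtain at each step an equation without delay, with a smooth right-hand side $\tilde f(t,y,\e)$.

Let $[b,b']$ be such a step, where the solution is already known to be smooth near $b$. Take a smooth cutoff $\chi$ that equals $1$ up to slightly beyond $b$ and vanishes after the known part. Then
\[
y_\e(t)=R(t,\e)+\int_b^tk(t-s)(1-\chi(s))\tilde f(s,y_\e(s),\e)\,ds ,
\]
where $R=\eta(0)+I^\alpha[\chi F_\e]$ is smooth near $[b,b']$, as in Step 1. For small $|\lambda|$, the translate $y_\e(\cdot+\lambda)$ solves the same equation with translated data. The linearization is a Volterra equation with bounded coefficient, so it is invertible on $C[b,b']$. By the implicit function theorem the solution exists and is smooth in $(\lambda,\e)$, and hence in $(t,\e)$. The last step can be taken slightly beyond $t_{j+1}$.

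If $j+1\in\I$, then (i) defines $t_{j+1}(\e)$ smoothly, because $a_{j+1}>0$. For small $|\e|$, the function $z_\e$ meets no breaking point on $(t_j(\e),t_{j+1}(\e))$. So the extensions are not used there, and we have solved the original equation.

Finally, a solution that agrees with $y_\e$ up to a time $t$ agrees with it slightly beyond $t$. This follows from Lemma \ref{passage} if $z_\e(t)$ is a breaking point, and from local Lipschitz continuity otherwise.
\end{proof}

\begin{remark}\label{nonunique}
Without transversality, uniqueness fails for every $\alpha\in(0,1)$. Take zero history and
\[
{}^CD^\alpha_ty_1=1,\qquad{}^CD^\alpha_ty_2=y_1(z(t)).
\]
Let $\theta(t,y)=\omega(t)+y_2$ for small $|y_2|$, where $\omega$ is smooth, negative on $[0,1)$ and zero for $t\ge1$. For $T$ slightly larger than $1$, both $y_2=0$ and $y_2=C(t-1)_+^{\alpha/(1-\alpha)}$, with a suitable $C>0$, give solutions.
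\end{remark}

\subsection{The maximum principle}

\textbf{Problem (P).} Find an admissible pair $(y^*,u^*)$ that minimizes \eqref{cost}.

We call $(y^*,u^*)$ \emph{locally optimal} if it minimizes \eqref{cost} among the admissible pairs whose state is uniformly close to $y^*$. Define
\[
H(t,y,w,u,\psi)=\psi\cdot f(t,y,w,u)-g(t,y,w,u).
\]
Fix a transversal pair $(y,u)$. For a function $\psi$, evaluate $H_y(t)$ and $H_w(t)$ along $(y,u,\psi)$, and put
\[
q(t)=H_w(t)\cdot\dot y(z(t)),\qquad t\notin B .
\]
The \emph{adjoint system} for $\psi$ and real numbers $\mu_j$, $j\in\I$, consists of the equation
\begin{equation}\label{adj}
\psi(t)=\int_t^Tk(s-t)\big[H_y(s)+q(s)\theta_y(s)\big]ds+\int_0^Tk(z(s)-t)H_w(s)\,ds+\sum_{j\in\I}\mu_jk(t_j-t)\theta_y(t_j)
\end{equation}
for a.e.\ $t\in(0,T)$, and the jump conditions
\begin{equation}\label{jump}
a_j\mu_j=\Phi_j+\sum_{l\in\I,\ l'=j}\mu_l,\qquad j\in\I .
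\end{equation}
Here
\begin{equation}\label{flux}
\Phi_j=\lim_{\rho\downarrow0}\Phi_j(\rho),\qquad
\Phi_j(\rho)=C_\alpha\int_{t_j+\rho}^T\int_{t_j}^{t_j+\rho}\frac{\psi(s)\cdot\dot y(r)}{(s-r)^{1+\alpha}}\,dr\,ds .
\end{equation}
Formal linearization gives \eqref{adj} with all $\mu_j=0$. We call this the \emph{formal adjoint equation}.

\begin{theorem}\label{adjoint}
Let (H1) and (H2) hold, and let $(y,u)$ be transversal. For any numbers $\mu_j$, equation \eqref{adj} has exactly one solution with $\psi,q\in L^1(0,T)$, and the limits \eqref{flux} exist. Exactly one choice of the $\mu_j$ satisfies \eqref{jump}. For this choice, $\mu_j=0$ unless $t_j$ is accelerating.
\end{theorem}

\begin{proof}
Equation \eqref{adj} says that $\psi=I^\alpha_-\nu$, where the measure $\nu$ on $(0,T]$ is defined by
\begin{equation}\label{nu}
\int\xi\cdot d\nu=\int_0^T\big[(H_y+q\theta_y)\cdot\xi(t)+H_w\cdot\xi(z(t))\big]dt+\sum_{j\in\I}\mu_j\theta_y(t_j)\cdot\xi(t_j)
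\end{equation}
for bounded Borel functions $\xi$ that vanish for $t\le0$.

\textbf{Step 1.} \textbf{\textit{Backward construction.}} Suppose that $\psi,q\in L^1(t_{j+1},T)$ are known, together with the masses at times $\ge t_{j+1}$. The function $\dot y(z(t))$ is bounded on $(t_j+\rho,t_{j+1})$ for each $\rho>0$, and also for $\rho=0$ if $t_j\in S$. The second integral in \eqref{adj} involves only $s\ge t+h_0$. So in steps shorter than $h_0$ we solve linear Volterra equations with bounded coefficients and integrable free terms. This determines $\psi$ uniquely in each $L^1(t_j+\rho,T)$.

It remains to prove integrability up to $t_j$ for $j\in\I$. Shift $t_j$ to $0$ and use the notation of Lemma \ref{passage}. For $0<\rho<\delta$ put $M=|\nu|((\rho,T])$ and $Q=\int_\rho^\delta|q|$. Below, $C_\delta$ is independent of $\rho$, while $C$ is independent of $\rho$ and $\delta$, and $o(1)$ refers to $\delta\to0$. On $(\rho,T]$ write
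\[
\nu=q\theta_y1_{(\rho,\delta)}dt+\nu_1 .
\]
By \eqref{hardy}, $\int_\rho^\delta|\psi|\le C\delta^\alpha M$, so $\|\nu_1\|\le C_\delta+C\delta^\alpha M$. For small $\delta$ it follows that
\[
M\le C_\delta+CQ,\qquad\|\nu_1\|\le C_\delta+o(1)Q .
\]
It thus suffices to bound $Q$ uniformly in $\rho$.

In case A, Lemma \ref{passage} gives $q=\sigma^{-\alpha}[(e+o(1))\cdot\psi+O(1)]$, where $e=\beta Z_0^{\beta-1}d$ if $\alpha+\beta\le1$ and $e=0$ otherwise. Applying \eqref{hardy} to $e\cdot\nu$ and to $\nu$, we get $Q\le C_\delta+(\Xi+o(1))Q$, where
\begin{equation}\label{subcritical}
\Xi=\Gamma(1-\alpha)\,e\cdot\ell=
\begin{cases}
0,&\alpha+\beta>1,\\
1-a/Z_0,&\alpha+\beta=1,\\
\Gamma(1-\alpha)\Gamma(\kappa)/\Gamma(\kappa-\alpha),&\alpha+\beta<1 .
\end{cases}
\end{equation}
In the last line we used $\kappa\beta=\kappa-\alpha$. There $\alpha<\kappa<1$, and $\Gamma(s)/\Gamma(s-\alpha)$ is strictly increasing for $s>\alpha$. So $0\le\Xi<1$ in all three lines, and $Q\le C_\delta$.

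In case B, the function $V=-\theta_y\cdot f_w\dot y(z)$ is positive for small $\sigma>0$, and
\[
e=V^{-1}f_w\dot y(z),\qquad e_0=V^{-1}g_w\cdot\dot y(z)
\]
belong to $\A$. Extend $e$ and $e_0$ smoothly to $(0,T]$, independently of $\delta$, and put $\xi=e\cdot\psi-e_0$. On $(0,\delta)$ we have $q=V\xi$ and $e\cdot\theta_y=-1$. Since $e_0$ is absolutely continuous, $e_0=I^\alpha_-\phi_0$ with $\phi_0\in L^1(0,T)$. Lemma \ref{kato}(a) on $(\rho,T)$ gives
\[
\xi=I^\alpha_-\big[e\cdot\nu_1+\mathcal C-\phi_0-1_{(\rho,\delta)}V\xi\big].
\]
We have $|\dot e(t)|\le Ct^{\gamma-1}$ for some $\gamma>0$. By Fubini's theorem and \eqref{hardy},
\[
\|\mathcal C\|_{L^1(\rho,T)}\le C\int_\rho^Ts^{\gamma-\alpha}|\psi(s)|\,ds\le C_\delta+C\delta^\gamma M .
\]
Lemma \ref{kato}(b) now gives $Q\le C_\delta+o(1)Q$, as required.

\textbf{Step 2.} \textbf{\textit{Existence of $\Phi_j$.}} Suppose that $|\phi(t)|$ is bounded by a finite sum of terms $C(t-b)_+^{-\alpha}$. Then $I^\alpha|\phi|$ is bounded, $I^\alpha\phi$ is left continuous, and Fubini's theorem gives
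\begin{equation}\label{pairing}
\int\psi\cdot\phi\,dt=\int I^\alpha\phi\cdot d\nu .
\end{equation}
If $\phi$ vanishes for $t\le t_j$, this involves only the data on $(t_j,T]$.

For $j\in\I$ let $\xi_j^\rho=\dot y\,1_{(t_j,t_j+\rho]}$. In \eqref{memory}, the function $P$ is absolutely continuous and $P(0)=0$. Hence $\dot x=I^\alpha[\dot P+\phi_j]$, where $\phi_j=D^\alpha\partial_\sigma(\sigma m)=O(\sigma^{-\alpha})$. It follows that $I^{1-\alpha}\xi_j^\rho$ is absolutely continuous, and that $\xi_j^\rho=I^\alpha D^\alpha\xi^\rho_j$ with
\begin{equation}\label{truncated}
D^\alpha\xi_j^\rho(t)=
\begin{cases}
\dot F(t)+\phi_j(t-t_j),&t_j<t<t_j+\rho,\\[2pt]
-C_\alpha\int_{t_j}^{t_j+\rho}\dot y(r)(t-r)^{-1-\alpha}\,dr,&t>t_j+\rho .
\end{cases}
\end{equation}
The second line is $O((t-t_j-\rho)^{-\alpha})$, so $\Phi_j(\rho)$ is finite by \eqref{hardy}. Fix a small $\delta$ and apply \eqref{pairing} to $\phi=D^\alpha(\xi_j^\delta-\xi_j^\rho)$. We get
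\[
\Phi_j(\rho)=\Phi_j(\delta)-\int_{t_j+\rho}^{t_j+\delta}\big[\psi\cdot\dot F-(H_y+q\theta_y)\cdot\dot y+\psi\cdot\phi_j\big]dt+\int_{\{t_j+\rho<z\le t_j+\delta\}}q\,dt .
\]
By the chain rule,
\[
\psi\cdot\dot F-(H_y+q\theta_y)\cdot\dot y=\frac d{dt}\,g\big(t,y(t),y(z(t)),u(t)\big)+H_t+q\theta_t ,
\]
where $H_t$ includes the dependence on $t$ through $u(t)$. This function is integrable near $t_j$, by Step 1 and Theorem \ref{structure}(iii). So is $\psi\cdot\phi_j$, by \eqref{hardy}. Therefore $\Phi_j$ exists, and it depends only on the data on $(t_j,T]$. Thus \eqref{jump} determines $\mu_j$, and the backward construction continues.

\textbf{Step 3.} \textbf{\textit{Location of the masses.}} If $j\in\I$ and $t_j$ is not accelerating, then $\beta_j=1$, so $\dot y$ is bounded near $t_j$. Hence
\[
|\Phi_j(\rho)|\le C\int\omega_\rho|\psi|\,dt\le C\int I^\alpha\omega_\rho\,d|\nu|,\qquad
\omega_\rho(t)=1_{\{t>t_j+\rho\}}\big[(t-t_j-\rho)^{-\alpha}-(t-t_j)^{-\alpha}\big].
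\]
The function $I^\alpha\omega_\rho(t)$ vanishes for $t\le t_j+\rho$, and otherwise equals $\int_{t_j}^{t_j+\rho}k(t-s)(s-t_j)^{-\alpha}ds$. It is bounded by $\Gamma(1-\alpha)$ and tends to $0$ pointwise. So $\Phi_j=0$. No point with parent $t_j$ is accelerating, so backward induction in \eqref{jump} gives $\mu_j=0$.
\end{proof}

We can now state the maximum principle.

\begin{theorem}\label{pmp}
Let (H1) and (H2) hold, let $(y^*,u^*)$ be transversal, and let $(\psi,\mu)$ be the solution of the adjoint system \eqref{adj}--\eqref{jump} along this pair.

(a) For any deformation, $J_\e=\int_0^Tg^\e(t,y_\e,w_\e)\,dt$ is differentiable at $\e=0$, and
\begin{equation}\label{gradient}
\frac{dJ_\e}{d\e}\Big|_{\e=0}=\int_0^T\big[\widehat g(t)-\psi(t)\cdot\widehat f(t)\big]dt .
\end{equation}
Here $\widehat f$ and $\widehat g$ are the values of $\partial_\e f^\e$ and $\partial_\e g^\e$ at $\e=0$ along the pair.

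(b) If $(y^*,u^*)$ is locally optimal for Problem (P), then for a.e.\ $t\in[0,T]$,
\begin{equation}\label{max}
H\big(t,y^*(t),y^*(z^*(t)),u^*(t),\psi(t)\big)=\max_{v\in U}H\big(t,y^*(t),y^*(z^*(t)),v,\psi(t)\big).
\end{equation}
\end{theorem}

\begin{proof}
We omit the stars. The proof has three steps.

\textbf{Step 1.} \textbf{\textit{The variation.}} Let $Y$, $F'$ and $g'$ be the pointwise derivatives at $\e=0$ of $y_\e$, $F_\e$ and $g^\e(t,y_\e,w_\e)$. We define $Y$ at breaking points by left continuity, and put $\tau_j=t_j'(0)$.

Near $t_j$, $j\in\I$, each of the three functions has the form $\Psi(t-t_j(\e),\e)$. By Theorem \ref{structure}, $\Psi(\cdot,0)$ is absolutely continuous, and $\partial_\e\Psi$ is bounded and continuous in $\e$. Translation of an absolutely continuous function is differentiable in $L^1$. Away from these points the $\e$-derivatives are bounded. So all three derivatives exist in $L^1(0,T)$, and
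\[
Y=I^\alpha F',\qquad\frac{dJ_\e}{d\e}\Big|_{\e=0}=\int_0^Tg'\,dt .
\]
The functions $Y$ and $F'$ are bounded except just to the right of the points $t_j$, $j\in\I$, where
\begin{equation}\label{singular}
Y=-\tau_j\dot y+O(1),\qquad F'=-\tau_j\dot F+O(1).
\end{equation}
Differentiating Theorem \ref{structure}(i), we get
\begin{equation}\label{times}
a_j\tau_j+\theta_y(t_j)\cdot Y(t_j)=\tau_{j'},\qquad j\in\I .
\end{equation}
For $t\notin B$, the derivative of $w_\e$ is $Y(z)+\dot y(z)\,\theta_y\cdot Y$. Therefore
\begin{equation}\label{pointwise}
\psi\cdot F'-(H_y+q\theta_y)\cdot Y-H_w\cdot Y(z)=g'+\psi\cdot\widehat f-\widehat g .
\end{equation}

\textbf{Step 2.} \textbf{\textit{Duality.}} Since $Y$ may be unbounded, we apply \eqref{pairing} to $Y^\rho=Y+\sum_{j\in\I}\tau_j\xi_j^\rho$ instead. By \eqref{truncated} and \eqref{singular}, the function $\phi=F'+\sum\tau_jD^\alpha\xi_j^\rho$ satisfies the hypothesis of \eqref{pairing}. We have $Y^\rho=I^\alpha\phi$ everywhere, because both sides are left continuous.

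Let $E_\rho=(0,T)\setminus\bigcup_{j\in\I}(t_j,t_j+\rho]$. On the removed intervals $F'+\tau_j(\dot F+\phi_j)=O((t-t_j)^{-\alpha})$. Thus, as $\rho\to0$, \eqref{hardy} gives
\[
\int_0^T\psi\cdot\phi\,dt=\int_{E_\rho}\psi\cdot F'\,dt-\sum_{j\in\I}\tau_j\Phi_j(\rho)+o(1).
\]
On the removed intervals $Y^\rho$ is bounded uniformly in $\rho$. Also,
\[
H_w\cdot Y^\rho(z)-H_w\cdot Y(z)=\sum_{j\in\I}\tau_j\,q\,1_{\{t_j<z\le t_j+\rho\}} .
\]
So $H_w\cdot Y(z)$ is integrable, and this difference tends to $0$ in $L^1$. By \eqref{nu},
\[
\int Y^\rho\cdot d\nu=\int_{E_\rho}\big[(H_y+q\theta_y)\cdot Y+H_w\cdot Y(z)\big]dt+\sum_{j\in\I}\mu_j\theta_y(t_j)\cdot Y(t_j)+o(1).
\]
We equate the two expressions, use \eqref{pointwise} and \eqref{times}, and let $\rho\to0$. Since $\tau_j=0$ for $j\notin\I$, we obtain
\begin{align*}
\int_0^T\big[g'+\psi\cdot\widehat f-\widehat g\big]dt
&=\sum_{j\in\I}\big[\tau_j\Phi_j+\mu_j(\tau_{j'}-a_j\tau_j)\big]\\
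&=\sum_{j\in\I}\tau_j\Big[\Phi_j-a_j\mu_j+\sum_{l'=j}\mu_l\Big]=0 .
\end{align*}
This proves (a).

\textbf{Step 3.} \textbf{\textit{A variational inequality.}} Fix $v\in U$ and a smooth function $b$ with $0\le b\le1$. Consider the deformation
\[
f^\e=(1-\e b(t))f(t,y,w,u(t))+\e b(t)f(t,y,w,v),
\]
with $g^\e$ defined in the same way. For small $\e>0$, choose measurable sets $A_l$ with $1_{A_l}\to\e b$ weakly$^*$ in $L^\infty$. Let $u_l=v$ on $A_l$ and $u_l=u$ elsewhere, and let $y_l$ be any state for $u_l$.

The states $y_l$ are bounded and equicontinuous. Every uniform limit point solves the equation with right-hand side $f^\e$, so it equals $y_\e$ by the uniqueness in Theorem \ref{structure}. Hence $y_l\to y_\e$ uniformly and $J(y_l,u_l)\to J_\e$. Likewise $y_\e\to y$ uniformly as $\e\to0$. Local optimality therefore gives $J_\e\ge J_0$ for small $\e>0$. By \eqref{gradient},
\[
\int_0^Tb(t)\big[H(t,y,y(z),u(t),\psi)-H(t,y,y(z),v,\psi)\big]dt\ge0 .
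\]
Since $b$ is arbitrary, the bracket is nonnegative a.e. Letting $v$ run through a countable dense subset of $U$ gives \eqref{max}.
\end{proof}

\begin{corollary}\label{generations}
Under the hypotheses of Theorem \ref{pmp}, a breaking point of generation $i\ge1$ carries no mass if $\alpha\ge\alpha_i$, where $\alpha_i$ is given by \eqref{thresholds}. In particular, for $\alpha\ge1/2$ every transversal locally optimal pair satisfies \eqref{max} with the solution of the formal adjoint equation.
\end{corollary}

\begin{proof}
The parent of an accelerating point is accelerating or lies in $S$. So the exponents along its line of ancestors are $\gamma_0=\alpha$, $\gamma_{l+1}=\alpha/(1-\gamma_l)$, and all of $\gamma_0,\dots,\gamma_i$ are less than $1$. If $\alpha\le1/4$, this sequence increases to $(1-\sqrt{1-4\alpha})/2\le1/2$. If $\alpha>1/4$, write $\alpha=1/(4\cos^2\omega)$ with $0<\omega<\pi/3$. Induction gives
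\[
1-\gamma_l=\frac{\sin((l+3)\omega)}{2\cos\omega\,\sin((l+2)\omega)}
\]
as long as the preceding terms are less than $1$. In both cases, $\gamma_0,\dots,\gamma_i<1$ if and only if $\alpha<\alpha_i$. Now apply Theorems \ref{adjoint} and \ref{pmp}.
\end{proof}

\section{Example}

We now show that the masses cannot be omitted and that every threshold in Corollary \ref{generations} is sharp. Let $h(y)=\frac32-\frac1\pi\arctan y$, and consider the scalar problem
\begin{equation}\label{example}
\begin{gathered}
{}^CD^\alpha_ty(t)=1+y\big(t-h(y(t))\big)+b(t)u(t),\qquad y=0\ \text{ on }[-2,0],\qquad u(t)\in[0,\bar u],\\
J(y,u)=\int_0^T\big[\chi(t)y(t)-\Pi\,b(t)u(t)\big]dt\to\min .
\end{gathered}
\end{equation}

\begin{theorem}\label{sharp}
Let $i\ge1$ and $0<\alpha<\alpha_i$. There are positive constants $T,\bar u,\Pi$ and smooth nonnegative functions $b,\chi$ with the following properties.

(a) The control $u^*=0$ and its state form a transversal pair, which is globally optimal for \eqref{example}.

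(b) The breaking point $t_i$ has generation $i$, and the maximum condition \eqref{max} fails for every solution of \eqref{adj} with $\psi,q\in L^1$ and $\mu_i=0$.

In particular, the formal maximum principle fails, and the solution of the adjoint system has $\mu_i\ne0$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} \textbf{\textit{The trajectory.}} Let $y^*$ be a state for $u=0$, and put $F^*=1+y^*(z^*)$. Until $z^*$ reaches $t_0=0$ we have $y^*=t^\alpha/\Gamma(1+\alpha)$. We show by induction that the successive breaking points $t_1,\dots,t_i$ are transversal and accelerating, that $z^*(t_j)=t_{j-1}$, and that $\dot y^*>0$ between them and just after $t_i$.

Suppose that this holds up to $t_j$, and that $v_j>0$. Then $\dot y^*>0$ just after $t_j$. Since $\dot y^*=k+I^\alpha[\dot y^*(z^*)\dot z^*]$ and $\dot z^*=1+|h'(y^*)|\dot y^*$, the derivative $\dot y^*$ has no first zero before the next breaking point. So $\dot z^*\ge1$, and $z^*$ reaches $t_j$ from below at some time $t_{j+1}$. By Step 2 in the proof of Theorem \ref{structure}, $y^*$ is smooth up to $t_{j+1}$ from the left. Thus $a_{j+1}\ge1$ and $c_{j+1}=|h'(y^*(t_{j+1}))|v_j>0$. If $j+1\le i$, the computation in Corollary \ref{generations} shows that $t_{j+1}$ is accelerating. Lemma \ref{passage} then gives $\theta_y(t_{j+1})v_{j+1}=Z_0>0$, which completes the induction.

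Fix $t_{i-1}<s_1<s_2<s_3<t_i$. Let $b$ be smooth, positive on $(s_1,s_2)$ and zero elsewhere. Put $A=\theta_y\,\dot y^*(z^*)\ge0$. By \eqref{subcritical}, we can fix $\delta_0>0$ and $\Xi_0<1$ such that
\[
t_i-\delta_0>s_3,\qquad z^*(t_i+2\delta_0)<s_1,\qquad\Gamma(1-\alpha)(t-t_i)^\alpha A(t)\le\Xi_0\ \text{ on }(t_i,t_i+\delta_0).
\]
For small $\delta<\delta_0$ let $T=t_i+\delta$. Let $\chi$ be smooth with $0\le\chi\le1$, $\chi=0$ for $t\le t_i-\delta$, and $\chi=1$ for $t\ge t_i$. The constants $C,C_1,C_2,C_3,L$ below do not depend on $\delta$, $\Pi$ or $\bar u$.

\textbf{Step 2.} \textbf{\textit{The adjoint function without the mass.}} Let $\psi$ solve \eqref{adj} with $\mu_i=0$. Since $z^*<s_1$ on $[0,T]$, the equation on $(s_1,T)$ is $\psi=I^\alpha_-[A\psi-\chi]$. By \eqref{hardy},
\[
\int_{t_i}^TA|\psi|\,dt\le\Xi_0\Big(\int_{t_i}^TA|\psi|\,dt+\delta\Big),
\]
so this integral is at most $C\delta$. On $(s_1,t_i)$ the coefficient $A$ is bounded, and the free term has $L^1$ norm at most $C\delta$. Hence $\|\psi\|_{L^1(s_1,t_i)}\le C\delta$. Condition \eqref{max} for $u^*=0$ requires $\psi\le-\Pi$ a.e.\ on $(s_1,s_2)$. It therefore fails whenever $\Pi>C_1\delta$, for a suitable $C_1$.

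\textbf{Step 3.} \textbf{\textit{Global optimality.}} Let $(y,u)$ be admissible, and put $I_u=\int_0^Tbu\,dt$. By uniqueness, $y=y^*$ on $[0,s_1]$, and on all of $[0,T]$ if $I_u=0$. Assume $I_u>0$.

By compactness and uniqueness, all states tend to $y^*$ uniformly as $\bar u\to0$. So for small $\bar u$ we have $z<s_1$ on $[0,T]$, and
\[
y=I^\alpha\big[\mathcal F(\cdot,y)+bu\big],\qquad\mathcal F(s,y)=1+y^*(s-h(y)).
\]
The function $\mathcal F$ is nondecreasing in $y$. For $s\in[s_1,s_3]$ it is also Lipschitz in $y$ near $y^*(s)$. On this interval $y-y^*$ thus solves a linear equation with a bounded nonnegative coefficient and a nonnegative free term, so $y\ge y^*$ there. Put $R(t)=\int_0^{s_3}k(t-s)F^*(s)\,ds$. For $t\in[s_3,T]$ we obtain
\begin{equation}\label{super}
y(t)\ge R(t)+k(t_i+\delta_0)I_u+\int_{s_3}^tk(t-s)\mathcal F(s,y(s))\,ds .
\end{equation}

We compare $y$ with a translate of $y^*$. Choose $L$ such that $h(x+L\rho)\le h(x)-\rho$ for all $x\in[0,y^*(t_i+2\delta_0)]$ and all small $\rho>0$. Put $\bar y(t)=y^*(t+\rho)+L\rho$. Then $F^*(s+\rho)\le\mathcal F(s,\bar y(s))$ on $[s_3,T]$. The function $F^*$, extended by zero to negative times, is bounded, nondecreasing, and smooth near $s_3$. Hence
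\[
\int_{-\rho}^{s_3}k(t-s)F^*(s+\rho)\,ds\le R(t)+C\rho,\qquad t\in[s_3,T].
\]
It follows that
\begin{equation}\label{sub}
\bar y(t)\le R(t)+(C+L)\rho+\int_{s_3}^tk(t-s)\mathcal F(s,\bar y(s))\,ds .
\end{equation}
Take $\rho=C_2I_u$, where $C_2>0$ and $(C+L)C_2<k(t_i+\delta_0)$. By \eqref{super} and \eqref{sub}, the difference $y-\bar y$ is positive at $s_3$ and has no first zero. So $y(t)\ge y^*(t+\rho)\ge y^*(t)$ on $[s_3,T]$. For small $\bar u$ we have $\rho\le\delta/2$, and therefore
\begin{align*}
J(y,u)-J(y^*,0)&\ge\int_{t_i}^T\big[y^*(t+\rho)-y^*(t)\big]dt-\Pi I_u\\
&\ge\rho\big[y^*(t_i+\delta)-y^*(t_i+\delta/2)\big]-\Pi I_u\ \ge\ \big(C_3\delta^{\beta_i}-\Pi\big)I_u ,
\end{align*}
where $C_3>0$ because $v_i>0$.

Since $\beta_i<1$, we can choose $\delta$ and then $\Pi$ so that $C_1\delta<\Pi<C_3\delta^{\beta_i}$. We then choose $\bar u$ small. Step 3 gives (a) and Step 2 gives (b). Finally, Theorem \ref{pmp} shows that the solution of the adjoint system has $\mu_i\ne0$.
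\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} A. Alsammani, G. Farah, Adaptive control and Mittag-Leffler stability of Caputo fractional systems with state-dependent delays, arXiv:2602.07105 (2026).
\bibitem{An} S. B. Angenent, Nonlinear analytic semiflows, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990) 91--107.
\bibitem{BB} M. Bergounioux, L. Bourdin, Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints, ESAIM Control Optim. Calc. Var. 26 (2020) 35.
\bibitem{BO} P. J. Bushell, W. Okrasi\'nski, Uniqueness of solutions for a class of non-linear Volterra integral equations with convolution kernel, Math. Proc. Cambridge Philos. Soc. 106 (1989) 547--552.
\bibitem{GAM} J. J. Gasimov, J. A. Asadzade, N. I. Mahmudov, Pontryagin maximum principle for fractional delay differential equations and controlled weakly singular Volterra delay integral equations, arXiv:2309.14007 (2023).
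\bibitem{GM} J. J. Gasimov, N. I. Mahmudov, Necessary first and second order optimality conditions for a fractional order differential equation with state delay, arXiv:2401.13813 (2024).
\bibitem{GKMR} R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, Mittag-Leffler Functions, Related Topics and Applications, Springer, Berlin, 2014.
\bibitem{Gr} G. Gripenberg, Volterra integro-differential equations with accretive nonlinearity, J. Differential Equations 60 (1985) 57--79.
\bibitem{GH} N. Guglielmi, E. Hairer, Computing breaking points in implicit delay differential equations, Adv. Comput. Math. 29 (2008) 229--247.
\bibitem{Ha} Y. Hamaguchi, On the maximum principle for optimal control problems of stochastic Volterra integral equations with delay, Appl. Math. Optim. 87 (2023); arXiv:2109.06092.
\bibitem{HKWW} F. Hartung, T. Krisztin, H.-O. Walther, J. Wu, Functional differential equations with state-dependent delays: theory and applications, in: Handbook of Differential Equations: Ordinary Differential Equations, vol. 3, Elsevier, 2006, pp. 435--545.
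\bibitem{JMWZZ} Y. Jiang, C. Mendico, Y. Wei, F. Zeng, Z. Zheng, State-dependent delays in optimal control and Hamilton--Jacobi equations, arXiv:2609.27776 (2026).
\bibitem{LY} P. Lin, J. Yong, Controlled singular Volterra integral equations and Pontryagin maximum principle, SIAM J. Control Optim. 58 (2020) 136--164.
\bibitem{Mo} J. Moon, Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels, arXiv:2203.05165 (2022).
\bibitem{SKM} S. G. Samko, A. A. Kilbas, O. I. Marichev, Fractional Integrals and Derivatives: Theory and Applications, Gordon and Breach, 1993.
\bibitem{SR} R. Serban, A. Recuero, Sensitivity analysis for hybrid systems and systems with memory, arXiv:1904.08734 (2019).
\end{thebibliography}
\end{document}
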